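# Loose Matching for Independent Component Analysis: No Fixed Number of Gaussian or Logistic Components Separates All Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit-matching conjecture for independent component analysis (ICA) grew out of a broader belief: a rough model of each source, such as a learned mixture of two or three gaussians, is enough for separation. We examine this belief for the exact population likelihood. Its local form is true. For gaussian mixtures with $K\ge2$ components, every separating matrix is a strict local optimum up to scaling, provided that the sources have finite variance and entropy and at most one is gaussian. Its global form is false for every $K\ge 2$. There are two sources, each a mixture of only $K+2$ gaussians, for which every global optimum is as close as we please to a rotation by $45^\circ$. The likelihood margin does not depend on $K$, although the sources do. We also prove global failure, with smooth, symmetric, unimodal sources, for logistic mixtures and for generalized gaussian mixtures with exponents learned in $[1,2]$.

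## 1 Introduction

In ICA we observe $\mathbf x=\mathbf{As}$, where $\mathbf A$ is an invertible $n\times n$ matrix and the sources $s_1,\dots,s_n$ are independent. We seek $\mathbf W$ such that $\mathbf y=\mathbf{Wx}$ recovers the sources up to order and scale. This is possible when at most one source is gaussian (Comon, 1994). Given model probability density functions (pdf's) $p_i$, maximum likelihood minimizes

$$\sum_{i=1}^n \ell(y_i,p_i)-\log|\det\mathbf W|,\qquad \ell(X,p)=-E\log p(X).\tag{1.1}$$

How well must the $p_i$ match the sources? Xu, Cheung, Ruan, and Amari (1997) proposed that a *loose matching* suffices. It is implemented by learning, together with $\mathbf W$, a mixture

$$p(y)=\sum_{k=1}^K\frac{\alpha_k}{\sigma_k}\,\kappa\!\left(\frac{y-m_k}{\sigma_k}\right),\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1,\tag{1.2}$$

for each output. The kernel $\kappa$ is usually logistic (Pearlmutter & Parra, 1996; Xu, Cheung, & Amari, 1998), gaussian (Attias, 1999), or generalized gaussian (Palmer, Makeig, Kreutz-Delgado, & Rao, 2008). Liu, Chiu, and Xu (2004) report that two or three gaussians may be enough, and they trace the one-bit-matching conjecture to such observations. Their proof of that conjecture retains only skewness and kurtosis and assumes zero model skewness. It does not decide whether a small mixture suffices for equation 1.1 itself.

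Later work points in both directions. The local stability conditions for a given model are known (Amari, Chen, & Cichocki, 1997). Fixed nonlinearities can violate them (Mathis & Douglas, 2002), even when the kurtosis signs are matched (Forré, 2026). On the other hand, a misspecified *learned* model can be entirely safe. Samworth and Yuan (2012) proved that optimizing over all log-concave pdf's separates all identifiable sources with finite mean. Wasserstein contrasts have a similar guarantee under finite variance (Laplante, Ambroise, & Humbert, 2026). In econometrics, finite gaussian mixtures are recommended for their consistency properties under misspecification (Fiorentini & Sentana, 2023). To our knowledge, it has remained open whether some fixed $K$ makes the global optimum separating for all sources.

To state the answer, let $\mathcal M_K$ be the family 1.2, and put

$$C_K(X)=\inf_{p\in\mathcal M_K}\ell(X,p).$$

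For an even kernel, $C_K(aX+b)=C_K(X)+\log|a|$. With $\mathbf R=\mathbf{WA}$, minimizing equation 1.1 over the model pdf's leaves, up to a constant,

$$D_K(\mathbf R)=\sum_{i=1}^n C_K(\mathbf r_i\cdot\mathbf s)-\log|\det\mathbf R|.\tag{1.3}$$

This cost is unchanged by rescaling the rows $\mathbf r_i$, so we give them unit length. We take the sources to have zero mean and a common variance. Then $r_{ij}$ is the correlation between $y_i$ and $s_j$, and $\mathbf R$ is *separating* if it is a signed permutation matrix. At the other extreme, we call $\mathbf R$ *$\varepsilon$-flat* if

$$\bigl||r_{ij}|-n^{-1/2}\bigr|<\varepsilon\quad\text{for all }i,j.$$

In that case every output contains almost equal amounts of all sources.

This letter proves three theorems.

1. Two gaussians are enough locally. For every $K\ge2$, separating matrices are strict local minima of $D_K$ whenever the sources have finite variance and entropy and at most one is gaussian.
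2. No fixed number of gaussians is enough globally. For every $K\ge2$ and small $\varepsilon>0$, there are two sources with $K+2$ gaussian components each for which every global minimizer is $\varepsilon$-flat.
3. Global failure also occurs, with unimodal sources, for every nongaussian, even, log-concave kernel whose logarithm has polynomial growth, and for generalized gaussians with exponents learned in $[1,2]$.

Thus a consistency theorem for the global maximizer of one of these likelihoods needs an identification assumption beyond independence and nongaussianity.

Section 2 proves the local theorem. Section 3 constructs the counterexample for gaussian mixtures, section 4 treats the other kernels, and section 5 concludes.

## 2 A Theorem on Local Separation

We call a kernel $\kappa=e^{-G}$ *admissible* if $G$ is finite, even, convex, and of polynomial growth. Then

$$c|y|-C\le G(y)\le C(1+|y|)^C.\tag{2.1}$$

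All kernels below are admissible. The letters $c,C$ denote positive constants that may change from line to line. We write $H$ for entropy, $Z$ for a standard gaussian variable, $g$ for its pdf, and $g_{m,\sigma}$ for the pdf of $m+\sigma Z$. Put $H_0=H(Z)$. We often use $\ell(X,p)\ge H(X)$, and the fact that $H(X)\ge-\log B$ when the pdf of $X$ is bounded by $B$.

Any sequence in $\mathcal M_K$ has a subsequence along which the weights converge and each component does one of three things:

- It *survives*: $(m_k,\sigma_k)$ converges in $\mathbb R\times(0,\infty)$.
- It *escapes*: $|m_k|+\sigma_k\to\infty$.
- It *collapses*: $m_k$ converges and $\sigma_k\to0$.

By equation 2.1, a component that escapes or collapses tends to zero almost everywhere. The mixtures therefore converge almost everywhere to the weighted sum $p$ of the surviving components, and $\int p\le1$.

**Lemma 1.** *Let $X_t$ and $X$ have finite entropies and pdf's $f_t\to f$ almost everywhere. Assume that $\liminf H(X_t)\ge H(X)$, which holds whenever the $f_t$ are uniformly bounded. If $p_t\in\mathcal M_K$ converges to $p$ as above, then*

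$$\liminf\ell(X_t,p_t)\ge\ell(X,p).$$

*If at most $K'$ components survive with positive weight, the right side is at least $C_{K'}(X)$, where $C_0=\infty$.*

**Proof.** For $\lambda>0$, apply Fatou's lemma to the nonnegative functions $f_t\log(f_t/(\lambda p_t))-f_t+\lambda p_t$. This gives

$$\liminf\int f_t\log\frac{f_t}{p_t}\ge\int f\log\frac fp-\lambda.$$

Let $\lambda\to0$ and add the entropies. If $f_t\le B$, the entropy assumption follows from Fatou's lemma applied to $f_t\log(B/f_t)$. The last assertion holds because normalizing $p$ can only decrease $\ell(X,p)$. ∎

Taking $X_t=X$ shows that $C_K(X)$ is attained whenever it and $H(X)$ are finite.

**Theorem 1.** *Let the kernel be gaussian and $K\ge2$. Assume that the sources have finite variances and finite entropies, and that at most one is gaussian. Then every separating matrix is a strict local minimum of $D_K$ among matrices with unit rows.*

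**Proof.** We may assume that the sources have unit variance and that the separating matrix is $\mathbf I$. Rescale the rows of a nearby matrix so that it becomes $\mathbf I+\mathbf E$, where $\mathbf E=(e_{ij})$ has zero diagonal. Fix $i$, let $\mathbf e$ be the $i$th row of $\mathbf E$, and put $X=s_i$ and $N=\mathbf e\cdot\mathbf s$. Define

$$J_i=\liminf_{\mathbf e\to0}\frac{2\,[C_K(X+N)-C_K(X)]}{\|\mathbf e\|^2}.$$

We claim that some $p\in\mathcal M_K$ that is optimal for $X$ satisfies

$$J_i\ge E\psi(X)^2,\qquad E[X\psi(X)]=1,\qquad\text{where }\psi=-p'/p.\tag{2.2}$$

*Case 1: $C_K(X)<C_{K-1}(X)$.* Take a sequence $\mathbf e_t\to0$ that attains $J_i$, and let $p_t$ be optimal for $X+N_t$. The pdf's of $X+N_t$ converge in $L^1$, hence almost everywhere along a subsequence, and $H(X+N_t)\ge H(X)$. Testing with a fixed model gives $\limsup C_K(X+N_t)\le C_K(X)$. By lemma 1, a subsequential limit $p$ of $p_t$ is optimal for $X$, and all $K$ components survive with positive weights.

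Put $\psi_t=-p_t'/p_t$. We show that the derivatives $\psi_t'$ are uniformly bounded. Write $p_t=\sum_ke^{-q_k}$, where the $q_k$ are quadratics with bounded coefficients, and put $w_k=e^{-q_k}/p_t$. Then

$$\psi_t'=\sum_kw_kq_k''-\sum_{k<l}w_kw_l(q_k'-q_l')^2.$$

Here $w_kw_l\le e^{-|q_k-q_l|}$. Also, any $q=ay^2+by+c$ satisfies $(q')^2=4aq+b^2-4ac$. The bound follows.

Since $N_t$ has zero mean and is independent of $X$, Taylor's formula and dominated convergence give

$$\begin{aligned}C_K(X+N_t)-C_K(X)&\ge\ell(X+N_t,p_t)-\ell(X,p_t)\\&=\tfrac12\|\mathbf e_t\|^2\bigl(E\psi'(X)+o(1)\bigr).\end{aligned}$$

Hence $J_i\ge E\psi'(X)$.

We now vary $p$ in two ways. Differentiation under the expectation is justified because the parameter derivatives of $\log p(y)$ are locally $O(1+y^2)$. Dilating $p$ gives $E[X\psi(X)]=1$. Adding the same small number, of either sign, to all component variances gives $E[p''(X)/p(X)]=0$, by the heat equation. Since $p''/p=\psi^2-\psi'$, equation 2.2 follows.

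*Case 2: $C_K(X)=C_{K-1}(X)$.* Let $p\in\mathcal M_{K-1}$ be optimal. Adding a component with small weight cannot improve it. Thus $E[g_{m,\sigma}(X)/p(X)]\le1$ for all $m$ and all small $\sigma$. Letting $\sigma\to0$ shows that the pdf of $X$ is at most $p$ almost everywhere, so it equals $p$. Consequently $E[X\psi(X)]=1$ and

$$C_K(X+N)-C_K(X)\ge H(X+N)-H(X)=I(N;X+N).$$

Let $N'$ be an independent copy of $N$. For bounded $T$, the variational bound on mutual information states that

$$I(N;X+N)\ge E\,T(N,X+N)-E\bigl[e^{T(N',X+N)}-1\bigr].$$

Choose $T(\nu,y)=\nu\,\mathbf 1\{\nu^2\le\|\mathbf e\|\}\,\chi(y)$, with $\chi$ smooth and compactly supported. Since $|N|\le\|\mathbf e\|\|\mathbf s\|$, dominated convergence gives

$$E\,T(N,X+N)-E\,T(N',X+N)=\|\mathbf e\|^2\bigl(E\chi'(X)+o(1)\bigr).$$

The remaining terms of the exponential contribute $-\frac12\|\mathbf e\|^2(E\chi(X)^2+o(1))$. Therefore

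$$J_i\ge 2E\chi'(X)-E\chi(X)^2=2E[\chi(X)\psi(X)]-E\chi(X)^2.$$

Letting $\chi\to\psi$ in $L^2(p)$ proves equation 2.2.

By equation 2.2 and the Cauchy–Schwarz inequality, $J_i\ge1$. Equality requires $\psi(X)=X$ almost surely, and then $p=g$ because $\psi$ is analytic. This is impossible in case 1, and in case 2 it means that $s_i$ is gaussian. Put $\bar J_i=\min(J_i,2)$, so that $\bar J_i\bar J_j>1$ for $i\ne j$. Expanding the determinant gives

$$D_K(\mathbf I+\mathbf E)-D_K(\mathbf I)\ge\frac12\sum_{i<j}\bigl(\bar J_ie_{ij}^2+2e_{ij}e_{ji}+\bar J_je_{ji}^2\bigr)-o(\|\mathbf E\|^2).$$

The quadratic form is positive definite. ∎

**Remark 1.** The last step is the stability calculation of Amari et al. (1997). The identity $E\psi'=E\psi^2$ is familiar for scores fitted by least squares (Pham & Garat, 1997). Here the likelihood enforces it through the free variances, so no kurtosis sign has to be supplied.

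## 3 A Theorem on the Global Failure of Gaussian Mixtures

We first show that rare outliers can disable any prescribed number of components and can force one remaining component to be wide. We then construct sources for which one narrow and one wide component fit a mixed output better than either source.

Fix $0<\varepsilon<n^{-1/2}$. For a continuous function $\phi$ on the unit sphere, put

$$D[\phi](\mathbf R)=\sum_i\phi(\mathbf r_i)-\log|\det\mathbf R|.$$

By Hadamard's inequality, the determinant term is nonnegative. It vanishes for orthogonal $\mathbf R$ and is infinite for singular $\mathbf R$. Define the *margin*

$$\Gamma_\varepsilon(\phi)=\min_{\mathbf R\text{ not }\varepsilon\text{-flat}}D[\phi](\mathbf R)-\min_{\mathbf R}D[\phi](\mathbf R).$$

Both minima exist by compactness. The margin is positive exactly when every global minimizer is $\varepsilon$-flat. Moreover,

$$|\Gamma_\varepsilon(\phi)-\Gamma_\varepsilon(\tilde\phi)|\le2n\|\phi-\tilde\phi\|_\infty.\tag{3.1}$$

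The margin of $D_K$ means that of $\phi(\mathbf r)=C_K(\mathbf r\cdot\mathbf s)$.

### 3.1 On Disabling Components by Rare Outliers

Call a source *regular* if it has zero mean, a bounded pdf, and finite moments of all orders. Let $\mathbf s^t$ be obtained by replacing each $s_j$, independently and with probability $\delta$, by an independent gaussian variable $tZ_j$.

For the gaussian kernel and $V>0$, define

$$\Phi_V(X)=\inf\left\{\ell\bigl(X,\alpha_1g_{m_1,\sigma_1}+\alpha_2g_{m_2,\sigma_2}\bigr)+\frac{V}{2\sigma_2^2}\right\},\tag{3.2}$$

where the infimum is over all mixture parameters with $\sigma_1\le\sigma_2$. Requiring positive weights does not change the infimum. Letting $\alpha_2\to0$ and $\sigma_2\to\infty$ shows that $\Phi_V\le C_1$.

**Lemma 2.** *For regular sources, the following limits hold as $t\to\infty$, uniformly over unit vectors $\mathbf r$. Both limits are continuous in $\mathbf r$.*

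1. *For any admissible kernel, $K\ge1$, and $\delta=t^{-1/2}$, we have $C_{K+1}(\mathbf r\cdot\mathbf s^t)\to C_K(\mathbf r\cdot\mathbf s)$.*
2. *For the gaussian kernel and $\delta=V/t^2$, we have $C_2(\mathbf r\cdot\mathbf s^t)\to\Phi_V(\mathbf r\cdot\mathbf s)$.*

**Proof.** Since the sphere is compact, it suffices to prove convergence along arbitrary sequences $t\to\infty$ and $\mathbf r_t\to\mathbf r$. The pdf's of $\mathbf r_t\cdot\mathbf s$ converge in $L^1$, because rotations act continuously on $L^1(\mathbb R^n)$. They are also uniformly bounded, so lemma 1 applies along subsequences.

Let $Y_J$ have the law of $\mathbf r_t\cdot\mathbf s^t$ given that exactly the sources in $J$ were replaced. With $P_J=\delta^{|J|}(1-\delta)^{n-|J|}$,

$$\ell(\mathbf r_t\cdot\mathbf s^t,p)=P_\emptyset\,\ell(\mathbf r_t\cdot\mathbf s,p)+\sum_{J\ne\emptyset}P_J\,\ell(Y_J,p).\tag{3.3}$$

Some coordinate of $\mathbf r_t$ has absolute value at least $n^{-1/2}$. Hence all the $Y_J$ have pdf's bounded by one constant $B$. In particular, the last sum in equation 3.3 is at least $-O(\delta)$ for every pdf $p$.

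*Part 1.* Given $p\in\mathcal M_K$, use the model $(1-\delta)p(y)+\delta t^{-1}\kappa(y/t)$. Its cost on each $Y_J$ is at most

$$\log(t/\delta)+EG(Y_J/t)=O(\log t).$$

Since $\delta\log t\to0$, the upper limit is at most $\ell(\mathbf r\cdot\mathbf s,p)$, and hence at most $C_K(\mathbf r\cdot\mathbf s)$.

Conversely, let $p_t\in\mathcal M_{K+1}$ be optimal, and suppose that no component escapes along a subsequence. By equation 2.1, $-\log p_t(y)\ge c|y|$ outside a fixed interval. That interval contributes at least $-Ep_t(Y_J)\ge-B$ to the cost. Thus

$$\ell(Y_J,p_t)\ge cE|Y_J|-C.$$

Take $J=\{j\}$, where $j$ is a largest coordinate of $\mathbf r_t$ in absolute value. Its term in equation 3.3 is at least $c\delta t-O(\delta)\to\infty$, contradicting the upper bound. So some component escapes, and lemma 1 gives the lower limit $C_K(\mathbf r\cdot\mathbf s)$.

*Part 2.* Now $\sum_{J\ne\emptyset}P_JEY_J^2\to V$. A fixed model with positive weights satisfies $-\log p(y)\le y^2/(2\sigma^2)+C$ for each $\sigma<\sigma_2$. Equation 3.3 then gives the upper limit $\Phi_V(\mathbf r\cdot\mathbf s)$.

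For the lower limit, take optimal models $p_t$. If some component fails to survive, lemma 1 gives the bound $C_1\ge\Phi_V$. Otherwise, let $\sigma_2$ be the larger limiting width. For each $\sigma>\sigma_2$ and all large $t$, we have $-\log p_t(y)\ge y^2/(2\sigma^2)-C$. The last sum in equation 3.3 therefore has lower limit at least $V/(2\sigma_2^2)$. Applying lemma 1 to the first term completes the proof. ∎

That a distant outlier can capture a mixture component is known from robust statistics (Hennig, 2004). This effect alone does not give our result. Disabling all but one gaussian leaves a cost that is indifferent to rotations, whereas we need a strict preference for the wrong rotation.

### 3.2 On Breaking a Tie in Favor of Mixing

Let $S=-S$ be a set of $M\ge2$ real numbers, with largest element $a$, and put $\rho=1/M$. For a large parameter $L$, set

$$\Lambda=e^{(1-\rho/2)L},\qquad V=(1-\rho)e^{2L},\qquad\eta=L^{-2},\qquad\tau^2=1-L\eta(1-\eta).$$

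For $j=1,2$, let $\xi_j$ be uniform on $S$, let $b_j$ be Bernoulli with mean $\eta$, and let $Z_j$ be standard gaussian, all independent. Define

$$X_j=\Lambda\xi_j+u_j,\qquad u_j=\begin{cases}Z_j,&\xi_j\ne a,\\ \tau Z_j+(-1)^{j+1}\sqrt L\,(b_j-\eta),&\xi_j=a.\end{cases}\tag{3.4}$$

Given $\xi_j$, the variable $u_j$ has zero mean and unit variance. Each $X_j$ is a mixture of $M+1$ gaussians, arranged in $M$ distant clusters of equal mass.

The idea is that the narrow component can cover only one cluster. The outputs $(X_1\pm X_2)/\sqrt2$ also have a cluster of mass $\rho$ and unit variance, so they nearly tie with the sources. Such coinciding modes are known to create spurious *local* minima of the entropy (Vrins, Pham, & Verleysen, 2007). Here the rare jumps $b_j$ make the mixed solution globally better. One jump remains within reach of the narrow component, while two jumps together reach the region where the wide component helps.

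Put $H_\rho=-\rho\log\rho-(1-\rho)\log(1-\rho)$, and

$$F=H_0+H_\rho+(1-\rho)L,\qquad\phi(\mathbf r)=\Phi_V(r_1X_1+r_2X_2)-F.$$

Let $\mathbf d_\pm=(1,\pm1)/\sqrt2$. We call the lines spanned by these vectors the diagonals.

**Lemma 3.** *Fix $S$ and $\varepsilon'>0$. For all sufficiently large $L$,*

1. *$\phi(\mathbf d_+)\le Ce^{-\rho L}$ and $\phi(\mathbf d_-)\le Ce^{-\rho L}-\rho^2L^{-4}/6$, with $C$ independent of $L$.*
2. *$\phi(\mathbf r)\ge-2L^{-6}$ for every unit vector $\mathbf r$ at angle at least $\varepsilon'$ from both diagonals.*

**Proof.** *Part 1.* Let $Y=(X_1\pm X_2)/\sqrt2$, and use $p=\rho g+(1-\rho)g_{0,e^L}$. The penalty in equation 3.2 is $(1-\rho)/2$.

The event $\xi_1\pm\xi_2=0$ has probability $\rho$. On it, $Y$ has conditional second moment 1, and

$$-\log p(Y)=-\log(\rho g(Y))-\log\left(1+\frac{1-\rho}{\rho}\,e^{(1-e^{-2L})Y^2/2-L}\right).\tag{3.5}$$

Off this event, bound $p$ below by its wide component, and use $e^{-2L}EY^2=O(e^{-\rho L})$. If we drop the last term of equation 3.5, the total, including the penalty, is at most $F+O(e^{-\rho L})$. This proves the first bound.

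For $\mathbf d_-$, consider the event $\xi_1=\xi_2=a$, $b_1=b_2=1$, which has probability $\rho^2\eta^2$. On it, $Y$ is gaussian with mean $\sqrt{2L}(1-\eta)$ and variance $\tau^2$. Hence $Y^2\ge2L$ with conditional probability at least $1/3$. When $Y^2\ge2L$, the last logarithm in equation 3.5 is at least $1/2$. Retaining it saves at least $\rho^2\eta^2/6$.

*Part 2.* The argument treats both sources alike, so assume $|r_2|\le|r_1|$. We first consider two cases: either $\mathbf r=(1,0)$, or $|r_2|\ge L^{-3}$ and $\mathbf r$ is at angle at least $\varepsilon'$ from both diagonals.

Put $Y=r_1X_1+r_2X_2$ and $\zeta=r_1\xi_1+r_2\xi_2$. Given all the $\xi_j$ and $b_j$, the variable $Y$ is gaussian, with mean within $\sqrt{2L}$ of $\Lambda\zeta$ and variance in $[1/2,1]$. The pdf of $Y$ and its conditional pdf's given $(\xi_1,\xi_2)$ are therefore at most 1. All the corresponding costs are nonnegative.

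Let $\Psi$ be the expression in braces in equation 3.2, evaluated for $Y$. Consider any model $p$ with $\Psi\le F+1$. For large $L$, this implies $\Psi\le L$.

*Step 1: one component is wide and the other narrow.* From $V/(2\sigma_2^2)\le L$ we get $\sigma_2\ge e^L/L$. The weighted wide component thus has height

$$\omega=\frac{\alpha_2}{\sqrt{2\pi}\,\sigma_2}\le Le^{-L}.$$

Put $d=\Lambda/L^5$. If $\sigma_1\ge d$, then $p\le1/d$ and $\Psi\ge\log d>F+1$. Hence $\sigma_1<d$.

*Step 2: the narrow component covers little mass.* Let $\mathcal A$ be the event $|\Lambda\zeta-m_1|\le Ld$. It confines $\zeta$ to an interval of length $2L^{-4}$. If $\mathbf r=(1,0)$, then $P(\mathcal A)$ is $0$ or $\rho$.

In the second case, each value of $\xi_1$ is compatible with at most one value of $\xi_2$ in $\mathcal A$, since $|r_2|\ge L^{-3}$. Moreover, $\xi_1=a$ and $\xi_1=-a$ cannot both occur in $\mathcal A$. The corresponding values of $\zeta$ differ by at least $2a(|r_1|-|r_2|)$, which is bounded away from zero. Thus

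$$P(\mathcal A)\le\frac{M-1}{M^2}=\rho-\rho^2.$$

For $(\xi_1,\xi_2)$ outside $\mathcal A$, gaussian convolution gives

$$E[g_{m_1,\sigma_1}(Y)\mid\xi_1,\xi_2]\le\exp\left(-\frac{(Ld-\sqrt{2L})^2}{2(d^2+1)}\right)\le e^{-L^2/4}.$$

By Jensen's inequality, the conditional cost there is at least $-\log(\omega+e^{-L^2/4})$. Since $P(\mathcal A)\le1/2$ and $\Psi\le L$, we must have $\omega+e^{-L^2/4}\ge e^{-2L}$. Consequently $e^{-L^2/4}/\omega\le e^{-L}$, and

$$\Psi\ge E[-\mathbf 1_{\mathcal A}\log p(Y)]+(1-P(\mathcal A))\log\frac1\omega+\frac V{2\sigma_2^2}-e^{-L}.\tag{3.6}$$

If $P(\mathcal A)\le\rho-\rho^2$, this yields

$$\Psi\ge(1-\rho+\rho^2)(L-\log L)-1>F+1,$$

a contradiction. Hence $\phi(\mathbf r)\ge1$ in the second case. In the first case, $P(\mathcal A)=\rho$.

*Step 3: locating the narrow component when $\mathbf r=(1,0)$.* Now $\mathcal A$ specifies one cluster of $X_1$. Translate its center to zero, and let $u$ have its conditional law. Put $Q=\ell(u,p)$. The function $(1-\rho)\log\sigma_2+V/(2\sigma_2^2)$ is minimized at $\sigma_2=e^L$, so equation 3.6 gives

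$$\Psi\ge\rho Q+(1-\rho)(H_0+L-\log\alpha_2)-e^{-L}.\tag{3.7}$$

We claim that $(\alpha_1,m_1,\sigma_1)\to(\rho,0,1)$ along any sequence of models with $L\to\infty$ and $\Psi\le F$. The pdf of $u$ is bounded and converges pointwise to $g$, while the wide component escapes. By equation 3.7, $Q$ is bounded above. Lemma 1 then shows that, along subsequences, the narrow component survives with limiting parameters $(\alpha,m,\sigma)$ satisfying

$$-\rho\log\alpha-(1-\rho)\log(1-\alpha)+\rho\,\ell(Z,g_{m,\sigma})\le H_\rho+\rho H_0.$$

The right side is the minimum of the left side, attained only at $(\rho,0,1)$. This proves the claim.

*Step 4: the wide component gives almost no help.* By step 3, for large $L$ every model with $\Psi\le F$ satisfies $\alpha_1g_{m_1,\sigma_1}(y)\ge ce^{-0.6y^2}$ for all $y$. Also $|u|\le\sqrt L+|Z_1|$, so $u^2\le1.5L+3Z_1^2$. Using $\log(1+z)\le4z^{1/4}$, we obtain

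$$\begin{aligned}E\log\left(1+\frac{\omega}{\alpha_1g_{m_1,\sigma_1}(u)}\right)&\le CL^{1/4}e^{-L/4}\,Ee^{0.15u^2}\\&\le CL^{1/4}e^{-L/40}\,Ee^{0.45Z_1^2}.\end{aligned}$$

The last expectation is finite. Since $u$ has unit variance, $\ell(u,g_{m_1,\sigma_1})\ge H_0$. Together with $p\le\alpha_1g_{m_1,\sigma_1}+\omega$, this gives

$$Q\ge H_0-\log\alpha_1-O(e^{-L/50}).$$

Insert this in equation 3.7, and use $-\rho\log\alpha_1-(1-\rho)\log\alpha_2\ge H_\rho$. We conclude that

$$\Phi_V(X_1)\ge F-O(e^{-L/50}).\tag{3.8}$$

*Step 5: the remaining directions.* Suppose $|r_2|<L^{-3}$. Conditioning on $X_2$ and translating the model shows that $\Phi_V(Y)\ge\Phi_V(r_1X_1)$. By scaling and monotonicity in $V$,

$$\Phi_V(r_1X_1)=\Phi_{V/r_1^2}(X_1)+\log|r_1|\ge\Phi_V(X_1)-L^{-6}.$$

Equation 3.8 completes the proof. ∎

### 3.3 On the Global Minimizers

**Theorem 2.** *Let the kernel be gaussian, $n=2$, and $0<\varepsilon<1/2$.*

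1. *There is $c_\varepsilon>0$ with the following property. For every $K\ge2$, there are two independent nongaussian sources, each a mixture of $K+2$ gaussians, such that every $\mathbf R$ with*
$$D_K(\mathbf R)\le\min D_K+c_\varepsilon$$
*is $\varepsilon$-flat.*
2. *For every $K\ge2$, every symmetric law on $\mathbb R$, and every weak neighborhood of that law, the neighborhood contains two nongaussian finite gaussian mixtures for which, as sources, all global minimizers of $D_K$ are $\varepsilon$-flat.*

**Proof.** Fix $S$, and apply lemma 3 with $\varepsilon'=\varepsilon/3$. We first show that $\Gamma_\varepsilon(\phi)>0$ for large $L$.

The matrix with rows $\mathbf d_+,\mathbf d_-$ has $D[\phi]\le-\rho^2L^{-4}/7$. A matrix with both rows at angle at least $\varepsilon/3$ from the diagonals has $D[\phi]\ge-4L^{-6}$. So every minimizer has a row $\mathbf r'$ within angle $\varepsilon/3$ of one diagonal. Let $\mathbf d\in\{\mathbf d_+,\mathbf d_-\}$ span the other diagonal.

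Suppose that the second row $\mathbf r$ is at angle at least $\varepsilon$ from both diagonals. Then

$$\phi(\mathbf r)-\log|\det(\mathbf r,\mathbf r')|\ge-2L^{-6}-\log\cos(2\varepsilon/3),$$

whereas

$$\phi(\mathbf d)-\log|\det(\mathbf d,\mathbf r')|\le Ce^{-\rho L}-\log\cos(\varepsilon/3).$$

For large $L$, replacing $\mathbf r$ by $\mathbf d$ lowers the cost, which is a contradiction. Thus every minimizer is $\varepsilon$-flat. Fix such an $L$, and put $\Gamma=\Gamma_\varepsilon(\phi)>0$.

Apply part 2 of lemma 2 to $(X_1,X_2)$. By equation 3.1, for large $t$ the resulting sources give $D_2$ a margin greater than $\Gamma/2$. Now apply part 1 successively $K-2$ times. At each step, choose $t$ large enough that the margin stays greater than $\Gamma/2$.

Each of these $K-1$ steps adds one gaussian component to each source and preserves regularity, independence, and equality of variances. The final sources have $M+K$ distinct components, so they are nongaussian. Taking $S=\{-1,1\}$ and $c_\varepsilon=\Gamma/2$ proves part 1.

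For part 2, note that uniform laws on finite symmetric sets are weakly dense among symmetric laws. Also, $X_j/\Lambda$ converges in law to $\xi_j$ as $L\to\infty$. The subsequent replacements change the law by arbitrarily little in total variation. Finally, dividing both sources by $\Lambda$ changes $D_K$ only by a constant. ∎

**Remark 2.** The number $K+2$ is within one of the smallest possible. Suppose that each source has at most $K$ gaussian components and at most one source is gaussian. Then $C_K(s_j)=H(s_j)$, so $D_K(\mathbf R)-D_K(\mathbf I)$ is at least the mutual information of the outputs. Every global minimizer is then separating. We do not know what happens for sources with $K+1$ components.

**Remark 3.** The failure extends to every $n\ge2$. Append any independent regular sources, and combine the optimal $2\times2$ block with an identity block. This matrix has lower cost than every separating matrix.

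**Remark 4.** More data do not remove the failure. Maximize the sample likelihood over a compact set of matrices and mixture parameters that contains a population optimum. The log likelihood has a polynomial envelope on this set, so the uniform law of large numbers applies. For the sources of theorem 2, every maximum likelihood estimate is therefore $\varepsilon$-flat for all large sample sizes, almost surely.

## 4 A Theorem on Mixtures with Other Kernels

For nongaussian kernels, it is enough to defeat a single component and then apply part 1 of lemma 2. We also allow the model in which each component has a kernel proportional to $e^{-|y|^\beta}$ and learns its own $\beta\in[1,2]$. Lemma 1 and part 1 of lemma 2 hold for this model with the same proofs, since equation 2.1 is uniform in $\beta$ and the exponents converge along subsequences.

**Theorem 3.** *Consider either of the following settings:*

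1. *The kernel is admissible and nongaussian, for example logistic, and $n\ge2$ is a power of two.*
2. *The kernels are generalized gaussians with exponents learned in $[1,2]$, and $n=2$.*

*For $0<\varepsilon<n^{-1/2}$, there is $c>0$, independent of $K$, with the following property. For every $K\ge1$, there are independent, identically distributed, nongaussian sources, with a smooth, symmetric, unimodal pdf and all moments finite, such that every $\mathbf R$ with $D_K(\mathbf R)\le\min D_K+c$ is $\varepsilon$-flat.*

**Proof.** Mixing a source law with a wide centered gaussian preserves the listed properties. By lemma 2 and equation 3.1, it suffices to obtain a positive margin for $K=1$.

Let $\mathcal W$ consist of the smooth, even, compactly supported functions that are orthogonal to $1$ and $y^2$ in $L^2(g)$. It is dense among the even functions in $L^2(g)$ with these orthogonality properties. For nonzero $w\in\mathcal W$ and small $\theta>0$, give the sources the pdf $g(1+\theta w)$. This pdf is nongaussian and has unit variance. It is unimodal for small $\theta$, because $w$ and $w'(y)/y$ are bounded.

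For a function $f$ of polynomial growth and a standard gaussian vector $\mathbf Z$,

$$Ef(\mathbf r\cdot\mathbf s)=E\Bigl[f(\mathbf r\cdot\mathbf Z)\prod_j(1+\theta w(Z_j))\Bigr].\tag{4.1}$$

If $h_k$ is the $k$th orthonormal Hermite polynomial, then

$$E[h_k(Z_j)f(\mathbf r\cdot\mathbf Z)]=r_j^k\,E[h_k(Z)f(Z)].\tag{4.2}$$

By symmetry and convexity, zero is an optimal location for a single component.

*Setting 1.* We have $C_1(\mathbf r\cdot\mathbf s)=\min_{\lambda>0}\{EG(\lambda\,\mathbf r\cdot\mathbf s)-\log\lambda\}$. At $\theta=0$, strict convexity gives a unique minimizer $\lambda_0$. By equations 2.1 and 4.1, the minimizers tend to $\lambda_0$ as $\theta\to0$, uniformly in $\mathbf r$. Hence, uniformly in $\mathbf r$,

$$C_1(\mathbf r\cdot\mathbf s)=C_1(Z)+\theta\sum_jE[w(Z_j)G(\lambda_0\,\mathbf r\cdot\mathbf Z)]+o(\theta).$$

Since $G$ is even and not quadratic, $a_k=E[h_k(Z)G(\lambda_0Z)]$ is nonzero for some even $k\ge4$. Choose $w$ close to $h_k/a_k$ in $L^2(g)$, and then choose $\theta$ small. By equation 4.2, $[C_1(\mathbf r\cdot\mathbf s)-C_1(Z)]/\theta$ is uniformly as close as we please to $\sum_jr_j^k$.

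On the unit sphere, this sum is minimized exactly when all $|r_j|=n^{-1/2}$. A normalized Hadamard matrix attains this minimum in every row and has zero determinant cost. A matrix that is not $\varepsilon$-flat exceeds the minimum by a fixed amount in some row. The margin is therefore positive once the approximation is close enough.

*Setting 2.* Minimizing over the scale gives, for symmetric $Y$,

$$C_1(Y)=\min_{1\le\beta\le2}f_\beta(Y),\qquad f_\beta(Y)=\log\int e^{-|y|^\beta}dy+\frac{1+\log(\beta E|Y|^\beta)}\beta.$$

Put $v=2-\beta$. The difference $f_\beta(Z)-H_0$ is a minimized Kullback–Leibler divergence, positive for $v>0$. It equals $Av^2+O(v^3)$ with $A>0$, because the shape score involves $y^2\log|y|$, which is not in the span of $1$ and $y^2$.

For $f(y)=|y|^\beta$, the terms of order $\theta$ and $\theta^2$ in equation 4.1 are smooth in $\beta$ and vanish at $\beta=2$. Thus, uniformly in $\mathbf r$,

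$$f_\beta(\mathbf r\cdot\mathbf s)=f_\beta(Z)-\theta v\,\mu(\mathbf r)+O(\theta v^2+\theta^2v),$$

where

$$\mu(\mathbf r)=\tfrac12\sum_jE\bigl[w(Z_j)(\mathbf r\cdot\mathbf Z)^2\log|\mathbf r\cdot\mathbf Z|\bigr].$$

The minimizing $v$ is therefore $O(\theta)$, and

$$C_1(\mathbf r\cdot\mathbf s)=H_0-\frac{\theta^2}{4A}\max(\mu(\mathbf r),0)^2+O(\theta^3).$$

The fourth and sixth Hermite coefficients of $|y|^\beta$ are positive multiples of $\beta(\beta-2)$ and $\beta(\beta-2)(\beta-4)$, respectively. Differentiating at $\beta=2$ shows that both coefficients of $y^2\log|y|$ are nonzero. By equation 4.2, we can choose $w$ so that $\mu$ is uniformly as close as we please to

$$\sum_{j=1}^2(r_j^4-r_j^6)=r_1^2r_2^2.$$

This function is maximized exactly on the diagonals. Comparison with the matrix whose rows are $\mathbf d_+,\mathbf d_-$ gives a positive margin for small $\theta$, as in setting 1. ∎

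## 5 Conclusions

For learned gaussian mixtures, loose matching holds locally and fails globally. Two components make separation a strict local optimum for all identifiable sources with finite variance and entropy. Yet for every $K\ge2$, a shortage of two components can move every global optimum arbitrarily close to complete mixing. Both statements apply to the same sources, so stability analysis at the separating solution cannot detect the failure. Logistic mixtures, and generalized gaussian mixtures with exponents learned in $[1,2]$, fail globally even for unimodal sources.

The counterexamples depend on $K$, use rare outliers on widely separated scales, and have small margins. They rule out a guarantee for all sources, but do not show that failure is common in applications. For the gaussian kernel, it remains open whether failure can occur with unimodal sources or with sources of exactly $K+1$ components.

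## References

Amari, S., Chen, T.-P., & Cichocki, A. (1997). Stability analysis of learning algorithms for blind source separation. *Neural Networks, 10*, 1345–1351.

Attias, H. (1999). Independent factor analysis. *Neural Computation, 11*, 803–851.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Fiorentini, G., & Sentana, E. (2023). Discrete mixtures of normals pseudo maximum likelihood estimators of structural vector autoregressions. *Journal of Econometrics, 235*, 643–665.

Forré, P. (2026). *Foundations of independent component analysis*. arXiv:2608.13229.

Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. *Annals of Statistics, 32*, 1313–1340.

Laplante, F., Ambroise, C., & Humbert, P. (2026). *Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian*. arXiv:2607.12832.

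Liu, Z.-Y., Chiu, K.-C., & Xu, L. (2004). One-bit-matching conjecture for independent component analysis. *Neural Computation, 16*, 383–399.

Mathis, H., & Douglas, S. C. (2002). On the existence of universal nonlinearities for blind source separation. *IEEE Transactions on Signal Processing, 50*, 1007–1016.

Palmer, J. A., Makeig, S., Kreutz-Delgado, K., & Rao, B. D. (2008). Newton method for the ICA mixture model. In *Proc. IEEE ICASSP*.

Pearlmutter, B. A., & Parra, L. C. (1996). A context-sensitive generalization of ICA. In *Proc. Int. Conf. on Neural Information Processing*.

Pham, D.-T., & Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. *IEEE Transactions on Signal Processing, 45*, 1712–1725.

Samworth, R. J., & Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics, 40*, 2973–3002.

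Vrins, F., Pham, D.-T., & Verleysen, M. (2007). Mixing and non-mixing local minima of the entropy contrast for blind source separation. *IEEE Transactions on Information Theory, 53*, 1030–1042.

Xu, L., Cheung, C. C., & Amari, S. (1998). Learned parametric mixture based ICA algorithm. *Neurocomputing, 22*, 69–80.

Xu, L., Cheung, C. C., Ruan, J., & Amari, S. (1997). Nonlinearity and separation capability: Further justification for the ICA algorithm with a learned mixture of parametric densities. In *Proc. European Symposium on Artificial Neural Networks*.
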